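# A Short Proof of the MMSE Lower Bounds for Adversarially Inferring Sensitive Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Welfert, Stromberg, Diaz, and Sankar showed that the minimum mean-squared error (MMSE) of inferring a sensitive feature is at least the training error of a fitted model, minus a sampling term and an approximation term. We prove this theorem in full generality by one cancellation, and show that its validation version is the same inequality. We also give short proofs of their closed-form versions for linear models, with approximation terms at least four times smaller. The largest simplification is for the binary symmetric channel. There, one derivative replaces several pages of series expansions, gives a bound at every noise level $\sigma$, and improves the rate from $\sigma^{-2}$ to $\sigma^{-6}$.

## I. Introduction

A lower bound on the MMSE is a guarantee against every estimator at once. Suppose that a data holder releases a noisy version $X^\sigma$ of features correlated with a sensitive attribute $S$. An evaluator fits a model $\hat h$ from a class $\mathcal H$ and finds that it predicts $S$ poorly. The main theorem of Welfert *et al.* [1, Thm. 1] turns this finding into the guarantee

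$$
\mathrm{MMSE}(S|X^\sigma)\ \ge\ \mathrm{MSE}_{\rm train}(\hat h)-\epsilon_C-\epsilon_A, \tag{1}
$$

where $\epsilon_C$ is a sampling error and $\epsilon_A$ is the approximation error of $\mathcal H$. The other three theorems of [1] restate (1) for validation data and make $\epsilon_A$ explicit in two models. We treat all four.

1. We prove (1) by cancelling every term that involves the hypothesis (Theorem 1). The proof needs no decomposition into errors that are then analyzed separately.
2. We show that the validation bound, after a misprinted sign is corrected, has the same right-hand side as (1) (Theorem 2). It needs no argument of its own and cannot improve on (1).
3. We prove the binary symmetric channel bound from a Lipschitz estimate, with no series, covariance computation, or remainder terms (Theorem 3).
4. We read the class-conditional Gaussian bound off one orthogonal expansion (Theorem 4). Its isotropic form reduces to minimizing a quadratic in one real variable (Corollary 1).

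The gains differ in size. The published proof of (1) is already elementary, and ours is a shorter use of the same two facts rather than a new principle. Most of the work in [1] goes into the closed forms, and it is for Theorem 3 and Corollary 1 that the method changes. No result of [1] is used in any proof below.

### A. Related Work

The closest predecessor of [1] is the work of Diaz, Kairouz, and Sankar [2] on two-layer neural networks. It compares the trained model with a fixed hypothesis and passes from log-odds to posteriors through a Lipschitz activation. Both steps appear in [1], and we keep them. The use of an empirical minimum to bound a population minimum from below is older; see Mak, Morton, and Wood [3], and [4], [5] for recent confidence bounds of this kind. Identity (4) below is the classical Pythagorean identity of regression [6, Ch. 1].

The log-likelihood ratio in Theorem 3 is an instance of the "box-plus" operation of coding theory [7]. Taylor approximation of channel log-likelihood ratios is studied in [8]. The expansion in Theorem 4 is the standard canonical form of a Gaussian quadratic form [9], whose moment formulas are cited in [1]. We know of no earlier simplification of the proofs in [1].

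### B. Outline

Section II gives the definitions. Section III proves the general bounds, and Section IV proves the closed forms. Section V compares numerical values, and Section VI concludes. The Appendix translates Corollary 1 into the notation of [1].

## II. Problem Setup

Let $S\in[0,1]$ and $X\in\mathbb R^d$. For $\sigma>0$, put $Y=X^\sigma=X+\sigma Z$, where $Z\sim\mathcal N(0,I)$ is independent of $(X,S)$. Write

$$
\eta(x)=\mathbb E[S\mid Y=x],\qquad L(h)=\mathbb E[(S-h(Y))^2],\qquad \mathrm{MMSE}(S|Y)=\inf_h L(h).
$$

The infimum is over measurable $h$. Only square-integrable $h$ have finite loss.

Let $\mathrm{MSE}_{\rm train}(h)$ and $\mathrm{MSE}_{\rm val}(h)$ be the averages of $(S-h(Y))^2$ over i.i.d. training and validation samples of sizes $n$ and $m$. Fix a class $\mathcal H$ of measurable maps $\mathbb R^d\to[0,1]$. As in [1], let $h^*$ minimize $L$ over $\mathcal H$, and let $\hat h$ minimize $\mathrm{MSE}_{\rm train}$ over $\mathcal H$. Define

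$$
\epsilon_C=\mathrm{MSE}_{\rm train}(h^*)-L(h^*),\qquad \epsilon_A=\|\eta-h^*\|_2^2. \tag{2}
$$

When $S\sim\mathrm{Ber}(p)$ with $0<p<1$, let $f_i$ be the density of $Y$ given $S=i$. Bayes' rule gives $\eta=s\circ\theta$, where

$$
s(t)=\frac1{1+e^{-t}},\qquad \theta=\log\frac{pf_1}{\bar pf_0}. \tag{3}
$$

**Notation:** We write $\bar p=1-p$ and $\|h\|_2^2=\mathbb E[h(Y)^2]$. The Euclidean norm is $|\cdot|$.

## III. General Lower Bounds

**Theorem 1** ([1, Thm. 1]). *For every such class $\mathcal H$ and every training sample,*

$$
\mathrm{MMSE}(S|Y)\ \ge\ \mathrm{MSE}_{\rm train}(\hat h)-\epsilon_C-\epsilon_A .
$$

*Proof.* Let $h$ be square-integrable. In $(S-h)^2-(\eta-h)^2$ the terms $h^2$ cancel, and $\mathbb E[Sh(Y)]=\mathbb E[\eta(Y)h(Y)]$ by the definition of $\eta$. So $L(h)$ and $\|\eta-h\|_2^2$ differ by a constant. Their infima over $h$ are the MMSE and $0$, hence

$$
\mathrm{MMSE}(S|Y)=L(h)-\|\eta-h\|_2^2. \tag{4}
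$$

At $h=h^*$ the right side is $\mathrm{MSE}_{\rm train}(h^*)-\epsilon_C-\epsilon_A$, and $\mathrm{MSE}_{\rm train}(h^*)\ge\mathrm{MSE}_{\rm train}(\hat h)$. ∎

**Remark 1.** Both facts used in the proof are contained in the statement. For $\mathcal H=\{h\}$, Theorem 1 is the inequality "$\ge$" in (4). Given (4), it is exactly $\mathrm{MSE}_{\rm train}(\hat h)\le \mathrm{MSE}_{\rm train}(h^*)$.

The sampling term is handled as in [1], by standard concentration.

**Proposition 1.** *Let $W_j=(S_j-h^*(Y_j))^2$ for the training pairs, and let $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$:*

$$
\epsilon_C\le\sqrt{\frac{\log(1/\delta)}{2n}},\qquad
\epsilon_C\le\sqrt{\frac{2\,\mathrm{Var}_n(W)\log(2/\delta)}{n}}+\frac{7\log(2/\delta)}{3(n-1)}.
$$

*In the second bound, $n\ge2$ and $\mathrm{Var}_n(W)=\frac1{n(n-1)}\sum_{j<k}(W_j-W_k)^2$.*

*Proof.* For $n$ i.i.d. variables in $[0,1]$, the expectation minus the sample mean is at most the first quantity with probability at least $1-\delta$ [10, Thm. 1]. The same holds for the second quantity, formed with their sample variance [11, Thm. 4]. Apply these results to the variables $1-W_j$, which are i.i.d. because $h^*$ does not depend on the sample. ∎

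For the validation bound, define

$$
\tilde\epsilon_C=\mathrm{MSE}_{\rm val}(\hat h)-L(\hat h),\qquad \epsilon_G=L(\hat h)-\mathrm{MSE}_{\rm train}(\hat h).
$$

**Theorem 2** ([1, Thm. 2], sign corrected). *For all training and validation samples,*

$$
\mathrm{MMSE}(S|Y)\ \ge\ \mathrm{MSE}_{\rm val}(\hat h)-\tilde\epsilon_C-\epsilon_G-\epsilon_C-\epsilon_A .
$$

*Proof.* Since $\mathrm{MSE}_{\rm val}(\hat h)-\tilde\epsilon_C-\epsilon_G=\mathrm{MSE}_{\rm train}(\hat h)$, this is Theorem 1. ∎

**Remark 2.** Replacing $\tilde\epsilon_C$ and $\epsilon_G$ by upper bounds can only lower the right side. On the event that those bounds hold, Theorem 2 is therefore never better than Theorem 1, whichever generalization bound is used.

**Remark 3.** Our sign for $\epsilon_G$ is the one used in the proof in [1, App. B]. The statement in [1] prints the opposite sign, with which the inequality fails. Take $S\sim\mathrm{Ber}(1/2)$ independent of $X$, let $\mathcal H$ be the constants in $[0,1]$, and let $n=1$. Then $\epsilon_C=\epsilon_A=\mathrm{MSE}_{\rm train}(\hat h)=0$ and $L(\hat h)=1/2$, so the printed inequality reads $1/4\ge1$.

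## IV. Lower Bounds for the Linear Hypothesis Class

From now on, $S\sim\mathrm{Ber}(p)$ and $\mathcal H=\{s\circ\ell:\ell\text{ affine}\}$. Each bound on $\epsilon_A$ below gives an explicit form of (1).

**Proposition 2.** *For every affine $\ell$, we have $\epsilon_A\le\|\theta-\ell\|_2^2/16$. In particular, if $Y$ and $\theta(Y)$ are square-integrable, then $\epsilon_A\le R/16$, where*

$$
R=\min_\ell\|\theta-\ell\|_2^2=\mathrm{Var}(\theta(Y))-C^{\mathsf T}\mathrm{Var}(Y)^{-1}C,\qquad C=\mathrm{Cov}(Y,\theta(Y)). \tag{5}
$$

*Proof.* By (4), $h^*$ is a closest point of $\mathcal H$ to $\eta$. Thus $\epsilon_A\le\|s\circ\theta-s\circ\ell\|_2^2$, and $s$ is $\frac14$-Lipschitz. Optimizing the intercept of $\ell$ leaves $\mathrm{Var}(\theta(Y)-a^{\mathsf T}Y)$. This quadratic in $a$ is least at $a=\mathrm{Var}(Y)^{-1}C$, which gives (5). The inverse exists because $\mathrm{Var}(Y)\succeq\sigma^2I$. ∎

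The corresponding bound in [1, Prop. 3] is $R/4$, and the long computations there evaluate the moments in (5). For the binary symmetric channel this is unnecessary: a *constant* $\ell$ already proves the published bound.

**Theorem 3** (Binary Symmetric Channel). *Let $X=S\oplus N$, with $N\sim\mathrm{Ber}(p_N)$ independent of $S$. Put $\rho=1-2p_N$ and $w=(\sigma^2+\frac14)/\sigma^4$. For every $\sigma>0$,*

$$
\epsilon_A\le\frac{\rho^2}{16}\min\Big\{w,\ \frac{5w^3}{48}\Big\}. \tag{6}
$$

*Consequently $\epsilon_A\le B/4\le B$, where $q=p_N\bar p+\bar p_Np$ and*

$$
B=\rho^2\left[\frac3{4\sigma^2}-\frac1{4(q\bar q+\sigma^2)}+\frac{5-4p_N\bar p_N+14q-2q^2}{8\sigma^4}+\frac{p_N\bar p_N-q\bar q}{2\sigma^2(q\bar q+\sigma^2)}\right].
$$

The assertion of [1, Thm. 3] is that $\epsilon_A$ is at most $B$ plus two remainders of order $\rho^2\sigma^{-6}$. Theorem 3 proves it with both remainders equal to zero.

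*Proof.* Let $T=(Y-\frac12)/\sigma^2$. By (3), $\theta(Y)=\log(p/\bar p)+g(T)$, where

$$
g(t)=\log\frac{p_N+\bar p_Ne^t}{\bar p_N+p_Ne^t},\qquad g(0)=0,\qquad g'(t)=\frac{\rho}{1+4p_N\bar p_N\sinh^2(t/2)}.
$$

Since $0\le 4p_N\bar p_N\le1$, the factor multiplying $\rho$ lies between $1$ and $1-\tanh^2(t/2)\ge1-t^2/4$. Integrating from $0$ gives

$$
|g(t)|\le|\rho t|,\qquad |g(t)-\rho t|\le|\rho t^3|/12 .
$$

Because $X-\frac12=\pm\frac12$, the variable $|T|$ has the law of $|\frac12+\sigma Z|/\sigma^2$. Hence

$$
\mathbb E T^2=w,\qquad \mathbb E T^6=\sigma^{-12}\Big(15\sigma^6+\tfrac{45}4\sigma^4+\tfrac{15}{16}\sigma^2+\tfrac1{64}\Big)\le15w^3 .
$$

Proposition 2 with $\ell(Y)=\log(p/\bar p)$, and then with $\ell(Y)=\log(p/\bar p)+\rho T$, gives (6).

It remains to compare with $B$. The second and fourth terms in the bracket sum to at least

$$
-\frac{\sigma^2+2q\bar q}{4\sigma^2(q\bar q+\sigma^2)}\ \ge\ -\frac1{2\sigma^2},
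$$

and the numerator of the third is at least $4$. So $B\ge\rho^2\big(\frac1{4\sigma^2}+\frac1{2\sigma^4}\big)\ge\rho^2w/4\ge4\epsilon_A$. ∎

**Remark 4.** Only $|g'|\le|\rho|$ and $\mathbb ET^2=w$ are needed to recover [1, Thm. 3]. The cubic estimate shows in addition that $\epsilon_A=O(\sigma^{-6})$, so the rate $\sigma^{-2}$ is not optimal. The proof also avoids a convergence issue: [1, App. D] integrates a logarithmic series over the whole line, although the series diverges for large arguments.

We next suppose that $X\mid S=i\sim\mathcal N(\mu_i,\Sigma_i)$, where $\Sigma_i$ may be singular. Put

$$
\tilde\Sigma_i=\Sigma_i+\sigma^2I,\qquad \nu=\mu_1-\mu_0,\qquad p_1=p,\qquad p_0=\bar p,\qquad \kappa=p\bar p .
$$

By (3), $\theta(x)=x^{\mathsf T}Ax+b^{\mathsf T}x+\theta(0)$, with

$$
A=\tfrac12(\tilde\Sigma_0^{-1}-\tilde\Sigma_1^{-1}),\qquad b=\tilde\Sigma_1^{-1}\mu_1-\tilde\Sigma_0^{-1}\mu_0 .
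$$

Choose an orthogonal $Q_i$ with $Q_i^{\mathsf T}\tilde\Sigma_i^{1/2}A\tilde\Sigma_i^{1/2}Q_i=\mathrm{diag}(\lambda^{(i)})$, and set

$$
u^{(i)}=Q_i^{\mathsf T}\tilde\Sigma_i^{1/2}(b+2A\mu_i),\qquad M_i=\theta(\mu_i)+\mathrm{tr}(A\tilde\Sigma_i),\qquad V_i=2|\lambda^{(i)}|^2+|u^{(i)}|^2 .
$$

**Theorem 4** (Class-Conditional Gaussian). *We have $\epsilon_A\le\frac1{16}(V-C^{\mathsf T}\Gamma^{-1}C)$, where*

$$
\begin{aligned}
V&=\textstyle\sum_i p_iV_i+\kappa(M_1-M_0)^2,\\
C&=\textstyle\sum_i p_i\tilde\Sigma_i(b+2A\mu_i)+\kappa(M_1-M_0)\nu,\\
\Gamma&=\textstyle\sum_i p_i\tilde\Sigma_i+\kappa\nu\nu^{\mathsf T}.
\end{aligned}
$$

*Proof.* Given $S=i$, write $Y=\mu_i+\tilde\Sigma_i^{1/2}Q_iG$ with $G\sim\mathcal N(0,I)$. Then

$$
\theta(Y)=M_i+\sum_j u_j^{(i)}G_j+\sum_j\lambda_j^{(i)}(G_j^2-1). \tag{7}
$$

The $2d$ variables $G_j$ and $G_j^2-1$ are centered and uncorrelated, with variances $1$ and $2$, respectively. So $\theta(Y)$ has conditional mean $M_i$ and conditional variance $V_i$. Its conditional covariance with $Y$ is $\tilde\Sigma_i^{1/2}Q_iu^{(i)}=\tilde\Sigma_i(b+2A\mu_i)$. By the law of total covariance, $V$, $C$, and $\Gamma$ are the three moments in (5). ∎

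**Remark 5.** Substituting

$$
M_1-M_0=\mathrm{tr}(A(\Sigma_1-\Sigma_0))+\mu_1^{\mathsf T}A\mu_1-\mu_0^{\mathsf T}A\mu_0+b^{\mathsf T}\nu
$$

shows that $V$, $C^{\mathsf T}$, $\Gamma$ are the quantities $\mathrm{VAR}_1$, $\mathrm{COV}$, $\mathrm{VAR}_2$ of [1, Thm. 4]. Our bound is thus one quarter of theirs. If $\Sigma_0=\Sigma_1$, then $\theta$ is affine and $\epsilon_A=0$. This gives both cases of [1, Prop. 4], since $\Sigma_0=\Sigma_1=0$ when $X$ is an affine function of $S$.

For isotropic covariances, it is shorter to minimize in (5) directly than to substitute into Theorem 4 and invert $\Gamma$.

**Corollary 1.** *Let $\Sigma_i=\sigma_i^2I$, and put*

$$
\tau_i=\sigma_i^2+\sigma^2,\quad \Delta=\tau_1-\tau_0,\quad D=|\nu|^2,\quad \alpha=p\tau_1+\bar p\tau_0,\quad \beta=p\tau_1^2+\bar p\tau_0^2 .
$$

*Then*

$$
\epsilon_A\le\frac{\Delta^2K}{64\,\tau_0^2\tau_1^2(\alpha+\kappa D)},\qquad
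K=\alpha(\kappa\Delta^2d^2+2\beta d+\kappa D^2)+2(d+2)\kappa D\tau_0\tau_1 . \tag{8}
$$

*Proof.* Here $A=aI$ with $a=\Delta/(2\tau_0\tau_1)$. If $a=0$, then $\epsilon_A=0$. Otherwise, completing the square shows that the differences $\theta-\ell$ are exactly the functions $a|x-z|^2+\text{const}$, with $z\in\mathbb R^d$. Hence

$$
R=a^2\min_z\mathrm{Var}(|Y-z|^2).
$$

Expanding as in (7), given $S=i$ the variable $|Y-z|^2$ has mean $d\tau_i+|\mu_i-z|^2$ and variance $2d\tau_i^2+4\tau_i|\mu_i-z|^2$. Projecting $z$ onto the affine span of $\mu_0,\mu_1$ lowers both squared distances by the same amount, so it cannot increase the total variance. We may therefore take $z=(\mu_0+\mu_1-t\nu)/2$ with $t\in\mathbb R$. Then

$$
\mathrm{Var}(|Y-z|^2)=2d\beta+D\big[p\tau_1(1+t)^2+\bar p\tau_0(1-t)^2\big]+\kappa(d\Delta+Dt)^2 .
$$

With $\gamma=p\tau_1-\bar p\tau_0$, the minimum over $t$ is

$$
2d\beta+D\alpha+\kappa d^2\Delta^2-\frac{D(\gamma+\kappa d\Delta)^2}{\alpha+\kappa D}=\frac K{\alpha+\kappa D}.
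$$

The equality uses $\alpha^2-\gamma^2=4\kappa\tau_0\tau_1$ and $\beta-\Delta\gamma=\tau_0\tau_1$. Now apply Proposition 2. ∎

**Remark 6.** The right side of (8) is one quarter of the bound in [1, Cor. 1]; the coefficients are matched in the Appendix. It is a polynomial of degree at most two in $d$, and it is $O(\sigma^{-4})$ as $\sigma\to\infty$.

### A. Limitations of the Bounds on $\epsilon_A$

Proposition 2 uses only the largest slope of the sigmoid. Like the bounds in [1], ours are therefore loose when the sigmoid saturates, and (6) diverges as $\sigma\to0$ unless $\rho=0$. They also require the stated model for $(X,S)$.

## V. Illustration of Results

The table evaluates the closed-form bounds on $\epsilon_A$, rounded to two significant figures, at the parameters used in [1]. For the binary symmetric channel (BSC), $p=p_N=1/4$. For the Gaussian model, $p=1/4$, $d=1$, $\mu_1=-\mu_0=1$, $\sigma_0^2=1$, and $\sigma_1^2=3$.

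| $\sigma$ | BSC: $B$ from [1] | BSC: (6) | Gaussian: [1] | Gaussian: (8) |
|---|---|---|---|---|
| 0.5 | 5.2 | 0.13 | 0.23 | 0.058 |
| 1 | 0.42 | 0.0032 | 0.097 | 0.024 |
| 2 | 0.050 | 0.000031 | 0.017 | 0.0042 |

In both models the MMSE is at most $\mathrm{Var}(S)=0.1875$. At $\sigma=1$, the term $B$ exceeds this value, while (6) is below $2\%$ of it.

## VI. Concluding Remarks

The training and validation bounds of [1] are one inequality, obtained from identity (4) and the definition of the trained model. The same identity allows any convenient hypothesis to be used in bounding $\epsilon_A$. A constant suffices for the binary symmetric channel theorem, and the tangent line gives a faster rate. In the isotropic Gaussian model, the best affine approximation of the log-odds comes from a one-variable minimization.

## References

[1] M. Welfert, N. Stromberg, M. Diaz, and L. Sankar, "Lower bounds on the MMSE of adversarially inferring sensitive features," arXiv:2505.09004, 2025.

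[2] M. Diaz, P. Kairouz, and L. Sankar, "Lower bounds for the MMSE via neural network estimation and their applications to privacy," arXiv:2108.12851, 2021.

[3] W.-K. Mak, D. P. Morton, and R. K. Wood, "Monte Carlo bounding techniques for determining solution quality in stochastic programs," *Oper. Res. Lett.*, vol. 24, pp. 47–56, 1999.

[4] L. Wu and S. Yang, "Non-asymptotic estimates of the minimal risk in statistical learning," arXiv:2606.23295, 2026.

[5] M. Kumar and S. Kargaran, "A hierarchy of risk certificates for representation-based prediction," arXiv:2611.33333, 2026.

[6] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[7] J. Hagenauer, E. Offer, and L. Papke, "Iterative decoding of binary block and convolutional codes," *IEEE Trans. Inf. Theory*, vol. 42, no. 2, pp. 429–445, 1996.

[8] R. Asvadi, A. H. Banihashemi, M. Ahmadian-Attari, and H. Saeedi, "LLR approximation for wireless channels based on Taylor series and its application to BICM with LDPC codes," arXiv:1103.2607, 2011.

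[9] A. M. Mathai and S. B. Provost, *Quadratic Forms in Random Variables*. Marcel Dekker, 1992.

[10] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[11] A. Maurer and M. Pontil, "Empirical Bernstein bounds and sample variance penalization," in *Proc. COLT*, 2009.

## Appendix

### A. Coefficients in Corollary 1

Let $\alpha_0,\beta_0$ be the values of $\alpha,\beta$ at $\sigma=0$. Put $P=\sigma_0^2\sigma_1^2$, $U=\sigma_0^2+\sigma_1^2$, and $J=\alpha_0+\kappa D$. Then

$$
\alpha=\alpha_0+\sigma^2,\qquad \beta=\beta_0+2\alpha_0\sigma^2+\sigma^4,\qquad \tau_0\tau_1=P+U\sigma^2+\sigma^4 .
$$

Collecting powers of $\sigma$ gives $K=q_1+q_2\sigma^2+q_3\sigma^4+2d\sigma^6$, with

$$
\begin{aligned}
q_1&=\alpha_0(\kappa\Delta^2d^2+2\beta_0d+\kappa D^2)+2(d+2)\kappa DP,\\
q_2&=\kappa\Delta^2d^2+\kappa D^2+2d(\beta_0+2\alpha_0^2)+2(d+2)\kappa DU,\\
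q_3&=6d\alpha_0+2(d+2)\kappa D .
\end{aligned}
$$

Likewise, $\tau_0^2\tau_1^2(\alpha+\kappa D)=r_1+r_2\sigma^2+r_3\sigma^4+r_4\sigma^6+r_5\sigma^8+\sigma^{10}$, with

$$
\begin{gathered}
r_1=P^2J,\qquad r_2=P^2+2PUJ,\qquad r_3=2PU+(U^2+2P)J,\\
r_4=U^2+2P+2UJ,\qquad r_5=2U+J .
\end{gathered}
$$

Collecting powers of $d$ instead gives $\Delta^2K=c_1d^2+c_2d+c_3$, with

$$
c_1=\kappa\Delta^4\alpha,\qquad c_2=2\Delta^2(\alpha\beta+\kappa D\tau_0\tau_1),\qquad c_3=\kappa D\Delta^2(4\tau_0\tau_1+D\alpha).
$$

Multiplied out, these are the coefficients with the same names in [1, Cor. 1].
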